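# A Square-Root Law for the Stability of Near-Capacity-Achieving Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boche, Schaefer, and Poor proved that no rule assigning a capacity-achieving input distribution to every discrete memoryless channel can be computed, or even approximated, by a Turing machine. Their proof exploits a discontinuity. This paper determines how much instability remains when the rule may lose rate $\varepsilon$. Consider $n\ge3$ inputs and $m\ge2$ outputs, put $r=\min\{n,m\}$, and let $\varepsilon\le c/\ln^3r$. If the channel moves by $\delta$ in total variation, the input distribution chosen by the best rule moves in the worst case by
$$\min\Big\{1,\ \sqrt{\delta/\varepsilon},\ \sqrt r\,\delta/\varepsilon\Big\},$$
up to factors polylogarithmic in $n$ and $1/\varepsilon$. The lower bound uses channels whose near-optimal inputs must correlate with the Hadamard transform of an interference pattern. The upper bound is attained by a rule that is computable for rational $\varepsilon$. For every fixed rate loss, however large, $1/2$ is the best Hölder exponent attainable with a constant polylogarithmic in the alphabet sizes.

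**Index Terms.** Capacity-achieving input distribution, approximability, stability, Turing machine, Hadamard transform.

## I. Introduction

The capacity of a discrete memoryless channel (DMC) is the maximum of the mutual information over all input distributions. A transmitter needs a distribution that attains this maximum, or nearly does. The algorithm of Blahut [1] and Arimoto [2] produces one with any prescribed rate loss. This guarantee does not say whether two close descriptions of a channel lead to close input distributions.

Boche, Schaefer, and Poor [3] studied functions that assign an exactly optimal input distribution to every channel. For at least three inputs and two outputs, they showed that no such function is Banach–Mazur computable, or within uniform $\ell_1$-distance less than $1/2$ of a computable function. Lee, Boche, and Kutyniok [4] extended the argument to other optimization problems and state the result for channels with the constant $1$. Both works use a channel at which two inputs are tied, so that the optimizer jumps under an arbitrarily small perturbation.

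A positive rate loss $\varepsilon$ allows such a jump to be smoothed. For a linear objective on the simplex with $n$ vertices, the soft-max rule loses at most $\varepsilon$ and has Lipschitz constant $O(\varepsilon^{-1}\ln n)$. Trade-offs of this kind were studied by Epasto, Mahdian, Mirrokni, and Zampetakis [5]. Kumabe and Yoshida [6] developed Lipschitz algorithms for graph problems, and Fleming and Yoshida [7] obtained polynomial sensitivity lower bounds for constraint satisfaction problems. The mutual information is concave in the input and, up to logarithms, Lipschitz in the channel. One might therefore expect it to behave like a linear objective.

We show that it does not. Let $r$ be the smaller alphabet size. For $\varepsilon\le c/\ln^3r$, the best Lipschitz constant is $\sqrt r/\varepsilon$ up to logarithmic factors, and we determine the whole modulus of continuity to the same accuracy. The factor $\sqrt r$ is forced by channels with unique optimizers, so its cause differs from the ties used in [3] and [4].

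Section II introduces the model. Section III proves the lower and upper bounds and treats large rate losses. Section IV deduces how precisely a Turing machine must know the channel in order to approximate a near-optimal assignment. Section V concludes the paper.

### Notation

Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy, and $\mathrm{KL}$ for relative entropy. The set of distributions on $\mathcal X$ is $\mathcal P(\mathcal X)$. The letters $c,c',c_1,c_2$ denote positive absolute constants, of which $c$ and $c'$ may change from line to line.

## II. System Model and Computability Framework

### A. Communication System Model

Throughout, $|\mathcal X|=n\ge3$, $|\mathcal Y|=m\ge2$, and $r=\min\{n,m\}$. A channel $W$ has rows $W_x\in\mathcal P(\mathcal Y)$. Its mutual information and capacity are
$$I(p,W)=H(pW)-\sum_xp_xH(W_x),\qquad C(W)=\max_{p\in\mathcal P(\mathcal X)}I(p,W).$$
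As in [3], channels are compared by
$$D(W,W')=\max_x\|W_x-W'_x\|_1 .$$

**Definition 1.** The *rate loss* of $p$ on $W$ is $C(W)-I(p,W)$. A function $F$ from channels to input distributions is an *$\varepsilon$-optimal assignment* if $F(W)$ has rate loss at most $\varepsilon$ on $W$ for every $W$. Its *modulus* is
$$\omega_F(\delta)=\sup\{\|F(W)-F(W')\|_1: D(W,W')\le\delta\}.$$

The case $\varepsilon=0$ gives the optimal assignment functions of [3].

### B. Computation from an Approximate Channel

An assignment is *Borel–Turing computable* if a Turing machine converts rational approximations of a computable channel $W$, with known error bounds, into such approximations of $F(W)$; see [3], [8]. The next definition measures how good the approximation of $W$ has to be.

**Definition 2.** A precision $\delta>0$ is *sufficient for $(\varepsilon,\alpha)$* if there are an $\varepsilon$-optimal assignment $F$ and a Turing machine $\mathfrak T$ such that
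$$\|\mathfrak T(\widetilde W)-F(W)\|_1\le\alpha$$
for every channel $W$ and every rational channel $\widetilde W$ with $D(W,\widetilde W)\le\delta$. The supremum of the sufficient precisions is $\delta^*(\varepsilon,\alpha)$.

## III. Stability of a Near-Optimal Input Distribution

> **Question 1:** How small can the modulus of an $\varepsilon$-optimal assignment be?

The answer is expressed by
$$\rho(\delta)=\min\Big\{1,\ \sqrt{\delta/\varepsilon},\ \sqrt r\,\delta/\varepsilon\Big\},\qquad \kappa=\ln n\cdot\ln(er/\varepsilon).$$

**Theorem 1.** *There is an absolute constant $c_1>0$ such that, if $0<\varepsilon\le c_1/\ln^3r$, every $\varepsilon$-optimal assignment satisfies*
$$\omega_F(\delta)\ge\frac{c_1}{\ln^3r}\,\rho(\delta)\qquad\text{for all }\delta>0 .$$

No computability assumption is made here. A single assignment matches the bound at all scales, up to logarithms.

**Theorem 2.** *For $0<\varepsilon\le1$ there is an $\varepsilon$-optimal assignment such that, for all $\delta>0$,*
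$$\omega_F(\delta)\le\min\Big\{2,\ 6\sqrt{\frac{\kappa\delta}{\varepsilon}},\ \big(16\kappa+6\sqrt{r\kappa}\big)\frac\delta\varepsilon\Big\}\le22\kappa\,\rho(\delta).$$
*It is Borel–Turing computable if $\varepsilon$ is rational.*

Let $L^*$ be the infimum of the Lipschitz constants of the $\varepsilon$-optimal assignments.

**Corollary 1.** *If $0<\varepsilon\le c_1/\ln^3r$, then*
$$\frac{c_1\sqrt r}{\varepsilon\ln^3r}\le L^*\le\frac{16\kappa+6\sqrt{r\kappa}}{\varepsilon}.$$
*For fixed $n\ge3$ and $m\ge2$, we have $L^*=\Theta(\varepsilon^{-1}\ln(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* Let $\delta\to0$ in Theorems 1 and 2, and in Lemma 2 below. ∎

The exponent $1/2$ remains optimal when the rate loss is not small.

**Theorem 3.** *Fix $\varepsilon>0$ and $\gamma\in(1/2,1]$. There is $c_{\varepsilon,\gamma}>0$ such that, for all sufficiently large $r$, every $\varepsilon$-optimal assignment satisfies*
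$$\sup_{\delta>0}\frac{\omega_F(\delta)}{\delta^\gamma}\ge\exp\bigg(c_{\varepsilon,\gamma}\Big(\frac{\ln r}{\ln\ln r}\Big)^{1/3}\bigg).$$

For $n=m$, this exceeds every power of $\ln n$. For $\gamma=1/2$ and fixed $\varepsilon$, Theorem 2 gives the constant $O(\ln n)$.

### A. Preliminary Considerations

We use two standard facts. If $f$ is a uniformly random sign vector and $Z$ is its inner product with a Euclidean unit vector, then
$$\mathbb E e^{\theta Z}\le e^{\theta^2/2},\qquad \Pr(|Z|>z)\le2e^{-z^2/2}\quad(z\ge0).\tag{1}$$
For distributions $q,u$ on a finite set and a real function $\varphi$,
$$\mathbb E_q\varphi\le\mathrm{KL}(q\|u)+\ln\mathbb E_ue^{\varphi}.\tag{2}$$

**Lemma 1.** *Let $F$ be $\varepsilon$-optimal for the alphabet sizes $(n,m)$.*

1. *For $\delta,\delta_0>0$, we have $\omega_F(\delta)\ge\frac12\min\{1,\delta/\delta_0\}\,\omega_F(\delta_0)$.*
2. *For $n'\le n$ and $m'\le m$, there is an $\varepsilon$-optimal $F'$ for $(n',m')$ with $\omega_{F'}\le\omega_F$.*
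3. *For $0<\mu\le1$, there is an $(\varepsilon/\mu)$-optimal $F'$ for $(n,m-1)$ with $\omega_{F'}(\delta)\le\omega_F(\mu\delta)$.*

*Proof.* For 1), divide the segment between two channels into $\lceil\delta_0/\delta\rceil$ equal parts.

For 2), add unused outputs and copies of the first input, apply $F$, and merge the copies. Merging preserves the mutual information and does not increase $\ell_1$-distances.

For 3), erase the output with probability $1-\mu$, using the extra output letter, and apply $F$. Erasure multiplies both $I$ and $D$ by $\mu$. ∎

Next we record what the example of [3] yields for a positive rate loss.

**Lemma 2.** *If $0<\varepsilon\le1/32$, every $\varepsilon$-optimal assignment satisfies*
$$\omega_F(\delta)\ge\frac18\min\Big\{1,\frac{\delta\ln(1/\varepsilon)}{40\varepsilon}\Big\}.$$

*Proof.* By Lemma 1, we may assume $(n,m)=(3,2)$. Choose $\mu\in(0,1/2)$ with $h(\mu)=8\varepsilon$. Then $\mu\le8\varepsilon$, and hence
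$$\mu\le\frac{8\varepsilon}{\ln(1/\mu)}\le\frac{20\varepsilon}{\ln(1/\varepsilon)}.$$
Let $W$ have the rows $(1,0)$, $(0,1)$, $(\mu,1-\mu)$, and obtain $W'$ by exchanging the last two rows. Both channels have capacity $\ln2$, and $D(W,W')=2\mu$.

Let $p=F(W)$, and let $q$ be the resulting probability of the second output. Then
$$\ln2-h(q)+p_3h(\mu)\le\varepsilon.$$
Thus $p_3\le1/8$, and Pinsker's inequality gives $q\ge3/8$. Since $p_2+p_3\ge q$, we obtain $p_2\ge1/4$. The same bounds hold for $F(W')$ with the indices $2$ and $3$ exchanged. Hence $\omega_F(2\mu)\ge1/4$, and part 1) of Lemma 1 completes the proof. ∎

### B. Butterfly Channels

The channels below mix a fixed sparse channel with an interference distribution. To approach capacity, the input must nearly cancel the interference. A cancellation in one layer disturbs the next layer, and the successive corrections carry out a fast Hadamard transform [9].

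*The orthogonal matrix.* Fix an integer $J\ge1$ and put
$$N=4^J,\quad K=2JN,\quad b=\frac1{\lceil\sqrt{\ln(23J)}\rceil},\quad \varepsilon_J=\frac{b^2}{1024J^2},\quad \delta_J=\frac b{2K}.$$
Let
$$B=\frac12\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix}.$$
For $1\le j\le J$, let $B_j=B_{J+j}$ act as $B$ on the $j$-th factor of $\mathbb R^N=(\mathbb R^4)^{\otimes J}$. These matrices are commuting orthogonal involutions. Every entry of $G=B_1\cdots B_J$ equals $\pm N^{-1/2}$.

Write a vector of $\mathbb R^K$ as $2J$ *layers* $z_0,\dots,z_{2J-1}\in\mathbb R^N$, and define
$$(Sz)_j=B_jz_{j-1}\quad(1\le j<2J),\qquad (Sz)_0=-B_{2J}z_{2J-1}.$$
The matrix $S$ is orthogonal and has zero diagonal. Each row and each column has four nonzero entries, equal to $\pm1/2$. Moreover $S^{2J}=-\mathrm{Id}$, so
$$T:=\sum_{j=0}^{2J-1}S^j\quad\text{satisfies}\quad T(S-\mathrm{Id})=(S-\mathrm{Id})T=-2\,\mathrm{Id}.\tag{3}$$

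*The channels.* Let $\mathcal X=\mathcal Y=\{1,\dots,K\}\times\{\pm1\}$. Define a channel $A$ that sends $(v,\sigma)$

- to $(v,-\sigma)$ with probability $1/3$;
- to $(w,\sigma\operatorname{sgn}S_{wv})$ with probability $1/6$, for each of the four $w$ with $S_{wv}\ne0$.

For $f\in\{\pm1\}^N$, let $\hat f\in\mathbb R^K$ equal $f$ on layer $0$ and vanish elsewhere. Set
$$\nu_f(v,\sigma)=\frac{1+\sigma b\hat f_v}{2K},\qquad (W_f)_x=\frac34A_x+\frac14\nu_f .$$
If $f^i$ denotes $f$ with its $i$-th sign reversed, then
$$D(W_f,W_{f^i})=\delta_J.\tag{4}$$

The *bias* of a distribution $p$ is the vector with coordinates
$$\beta(p)_v=K\big(p(v,+1)-p(v,-1)\big).$$
The definition of $A$ gives $\beta(pA)=\frac13(S-\mathrm{Id})\beta(p)$. Since $\beta(\nu_f)=b\hat f$, it follows that
$$\beta(pW_f)=\tfrac14\big[(S-\mathrm{Id})\beta(p)+b\hat f\,\big].\tag{5}$$

Below, $u$ is the uniform distribution on $\mathcal Y$, and $\mathbb E$ averages over a uniformly random $f$.

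**Lemma 3.** *There is an absolute constant $J_0$ with the following property. Let $J\ge J_0$, and let $p_f$, $f\in\{\pm1\}^N$, be input distributions with*
$$\mathbb E\big[C(W_f)-I(p_f,W_f)\big]\le\varepsilon_J.$$
*Then $\mathbb E\,\mathrm{KL}(p_fW_f\|u)\le2\varepsilon_J$.*

*Proof.* We first show that the rows of $W_f$ have nearly equal entropies. By the chain rule,
$$H((W_f)_x)=h(1/4)+\tfrac34H(A_x)+\tfrac14H(\nu_f)-\xi_x,$$
where $\xi_x\ge0$ is the conditional entropy of the mixture component given the output. The value $H(A_x)$ does not depend on $x$.

Only the five outputs in the support of $A_x$ contribute to $\xi_x$. Suppose that such an output has total probability $a$, of which $t\le1/K$ comes from $\nu_f$. Its contribution is $a\,h(t/a)\le t\ln(e/t)$. Therefore
$$0\le\xi_x\le\frac{5\ln(eK)}K\le\frac{\varepsilon_J}2,\tag{6}$$
where the last inequality holds for all $J\ge J_0$ if $J_0$ is large enough.

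Next we find an input whose output is nearly uniform. By (3) and (5), the bias $z^*=\frac b2T\hat f$ would cancel the interference exactly. Let $z$ be obtained by clipping each coordinate of $z^*$ to $[-1,1]$, and put
$$p_f^\circ(v,\sigma)=\frac{1+\sigma z_v}{2K}.$$
The output $q_f^\circ=p_f^\circ W_f$ gives mass $1/K$ to each pair $\{(v,+1),(v,-1)\}$. Its bias is $\frac14(S-\mathrm{Id})(z-z^*)$. Bounding relative entropy by the $\chi^2$-divergence gives
$$\mathrm{KL}(q_f^\circ\|u)\le\frac{\|\beta(q_f^\circ)\|_2^2}K\le\frac{\|z-z^*\|_2^2}{4K}.$$

The vectors $S^j\hat f$, $0\le j<2J$, occupy different layers. Each coordinate of $T\hat f$ is thus the inner product of $f$ with a unit vector. By (1),
$$\mathbb E(z_v-z_v^*)^2\le\int_0^\infty4t\,e^{-2(1+t)^2/b^2}\,dt\le b^2e^{-2/b^2}\le\frac{b^2}{529J^2}.$$
Hence $\mathbb E\,\mathrm{KL}(q_f^\circ\|u)\le\varepsilon_J/2$.

Finally, $H(q)=\ln(2K)-\mathrm{KL}(q\|u)$ for every $q$. Together with (6) and $I(p_f^\circ,W_f)\le C(W_f)$, this gives
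$$\mathrm{KL}(p_fW_f\|u)\le\mathrm{KL}(q_f^\circ\|u)+\frac{\varepsilon_J}2+C(W_f)-I(p_f,W_f).$$
Taking expectations proves the lemma. ∎

**Lemma 4.** *Under the assumptions of Lemma 3,*
$$\frac1N\sum_{i=1}^N\mathbb E\|p_f-p_{f^i}\|_1\ge\sqrt N\,\delta_J .$$

*Proof.* Put $q_f=p_fW_f$ and $g=S^J\hat f$. The vector $g$ equals $Gf$ on layer $J$ and vanishes elsewhere. We first show that $\beta(p_f)$ correlates with $g$.

Multiplying (5) by $T$ gives
$$\beta(p_f)=\tfrac b2T\hat f-2T\beta(q_f).$$
Let $\psi=T^{\mathsf T}g$. Since $\langle T\hat f,g\rangle=\|g\|_2^2=N$, we obtain
$$\langle\beta(p_f),g\rangle=\frac{bN}2-2K\sum_{v,\sigma}q_f(v,\sigma)\,\sigma\psi_v .\tag{7}$$

The terms of $\psi=\sum_{j=0}^{2J-1}S^{J-j}\hat f$ occupy different layers, so (1) applies to every $\psi_v$. Put $\theta=b/(16J)$, so that $2\varepsilon_J=\theta^2/2$. Apply (2) for each $f$ with $\varphi(v,\sigma)=\theta\sigma\psi_v$. Jensen's inequality and Lemma 3 give
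$$\theta\,\mathbb E\sum_{v,\sigma}q_f(v,\sigma)\sigma\psi_v\le2\varepsilon_J+\ln\sum_{v,\sigma}u(v,\sigma)\,\mathbb Ee^{\theta\sigma\psi_v}\le\theta^2.$$
Since $2K\theta=bN/4$, equation (7) now yields
$$\mathbb E\langle\beta(p_f),g\rangle\ge bN/4.\tag{8}$$

We bound the same correlation from above by the usual comparison of first-level Fourier coefficients with influences [10]. Every real function $\phi$ of $f$ satisfies
$$|\mathbb E[\phi(f)f_i]|\le\tfrac12\mathbb E|\phi(f)-\phi(f^i)|.$$
Apply this to each coordinate of $\beta(p_f)$ in layer $J$. The entries of $G$ have modulus $N^{-1/2}$, and $\|\beta(p)-\beta(p')\|_1\le K\|p-p'\|_1$. Consequently,
$$\mathbb E\langle\beta(p_f),g\rangle\le\frac K{2\sqrt N}\sum_{i=1}^N\mathbb E\|p_f-p_{f^i}\|_1 .$$
Comparison with (8) shows that the average in the lemma is at least $b\sqrt N/(2K)=\sqrt N\delta_J$. ∎

### C. Instability of Every Near-Optimal Assignment

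*Proof of Theorem 1.* Put $s=\delta/\varepsilon$. We take $c_1$ small enough that $\varepsilon\le1/32$. Consider the conditions
$$4J4^J+1\le r,\qquad 4^J\le1/s.\tag{9}$$

If $J_0$ violates (9), then $r$ is bounded above or $s$ is bounded below by an absolute constant. In both cases $\min\{1,s\}\ge c\rho(\delta)$, and Lemma 2 proves the claim.

Otherwise, let $J\ge J_0$ be the largest integer satisfying (9). Then $J\le\ln r$, and
$$N\ge c\min\Big\{\frac1s,\frac r{\ln r}\Big\},\qquad \varepsilon_J\ge cJ^{-5/2}\ge c(\ln r)^{-5/2}.\tag{10}$$
For sufficiently small $c_1$, the ratio $\mu=\varepsilon/\varepsilon_J$ is at most $1$.

Since $2K+1\le r$, parts 2) and 3) of Lemma 1 turn $F$ into an $\varepsilon_J$-optimal assignment for the butterfly alphabets. Lemma 4 and (4) then give
$$\omega_F(\mu\delta_J)\ge\sqrt N\delta_J .$$
We apply part 1) of Lemma 1 and use $\varepsilon_J\le b/(4J)$ and $Ns\le1$. This gives
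$$\omega_F(\delta)\ge\frac12\min\Big\{\frac b{4J\sqrt N},\ \varepsilon_J\sqrt N\,s\Big\}=\frac12\varepsilon_J\sqrt N\,s .$$
By (10), the right-hand side is at least $c\min\{\sqrt s,\sqrt r\,s\}/\ln^3r$. ∎

*Proof of Theorem 3.* Let $k=\lceil\varepsilon/\varepsilon_J\rceil$. For fixed $\varepsilon$, we have $k\ln(2K)=O(J^3\ln J)$. For large $r$, we can therefore choose $J\ge J_0$ of order $(\ln r/\ln\ln r)^{1/3}$ with $(2K)^k\le r$. By Lemma 1, we may assume that both alphabets have size $(2K)^k$.

Apply $F$ to $W_{f^{(1)}}\otimes\dots\otimes W_{f^{(k)}}$, and let $p^{(1)},\dots,p^{(k)}$ be the marginals of the result. Capacity is additive over product channels, and the mutual information is at most the sum of the marginal mutual informations. Hence
$$\sum_{l=1}^k\big[C(W_{f^{(l)}})-I(p^{(l)},W_{f^{(l)}})\big]\le\varepsilon.$$

Average over independent uniform sign vectors. There are an index $l$ and a choice of the other $k-1$ vectors for which the $l$-th term, averaged over $f^{(l)}$, is at most $\varepsilon/k\le\varepsilon_J$. Lemma 4 applies to this family of marginals.

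Tensoring with a fixed channel preserves $D$, and taking marginals does not increase $\ell_1$-distances. Thus $\omega_F(\delta_J)\ge\sqrt N\delta_J$, and
$$\frac{\omega_F(\delta_J)}{\delta_J^\gamma}\ge\frac b{4J}\,4^{(\gamma-1/2)J}.$$
Substituting the chosen $J$ completes the proof. ∎

### D. A Stable Assignment

We use strongly concave regularization, a standard source of stability [11]. Entropy regularization yields the square-root bound. For the Lipschitz bound we also need to control the relative change of every output probability.

*Proof of Theorem 2.* Put
$$\lambda=\ln\frac{er}\varepsilon,\qquad\eta=\frac\varepsilon{8\lambda},\qquad\tau=\frac\varepsilon4,\qquad a=\frac\tau{\ln n}.$$
Then $\kappa=\lambda\ln n\ge1$, $\eta\le\tau$, and $\ln(er/\eta)\le4\lambda$.

Let $\nu$ be the uniform distribution on $\mathcal Y$ if $m\le n$, and the average of the rows of $W$ otherwise. Define the channel $V=V(W)$ by
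$$V_x=(1-\eta)W_x+\eta\nu.$$
The map $W\mapsto V$ is affine and does not increase $D$. In both cases $\eta\nu\le V_x\le r\nu$ entrywise. Thus every output distribution $q=pV$ satisfies
$$|\ln(V_{xy}/q_y)|\le4\lambda\quad\text{whenever }\nu_y>0.\tag{11}$$
The remaining columns of $V$ vanish and are omitted below.

Define $F(W)$ as the maximizer of
$$\Phi(p,W)=I(p,V)+aH(p)+\frac\tau n\sum_x\ln p_x .$$
Since $\sum_xv_x^2/p_x\ge\|v\|_1^2$ for every vector $v$, this function is $a$-strongly concave in the $\ell_1$-norm. Its maximizer is unique and has full support.

*Rate loss.* Revealing which mixture component produced the output adds at most $h(\eta)$ to the mutual information. Since $I(p,W)\le\ln r$,
$$0\le I(p,W)-I(p,V)\le\eta\ln r+h(\eta)\le\varepsilon/2.\tag{12}$$
Let $p=F(W)$ and $\Psi=I(\cdot,V)+aH$. For any distribution $p^*$, concavity and stationarity give
$$\Psi(p^*)-\Psi(p)\le\langle\nabla\Psi(p),p^*-p\rangle=\frac\tau n\sum_x\frac{p_x-p_x^*}{p_x}\le\tau .$$
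As $0\le aH\le\tau$, it follows that
$$I(p^*,V)\le I(p,V)+\varepsilon/2.\tag{13}$$
Together, (12) and (13) show that $F$ is $\varepsilon$-optimal.

*The square-root bound.* Let $D(W,W')\le\delta$ and $W_t=(1-t)W+tW'$. Dots denote derivatives in $t$. For $0<t<1$, the nonzero columns of $V_t$ form a fixed set and have positive entries. Also $\|\dot V_x\|_1\le\delta$. For fixed $p$, (11) gives
$$\Big|\frac d{dt}I(p,V_t)\Big|=\Big|\sum_{x,y}p_x\dot V_{xy}\ln\frac{V_{xy}}{q_y}\Big|\le4\lambda\delta.\tag{14}$$
Adding the strong concavity inequalities at $F(W)$ and $F(W')$ yields
$$a\|F(W)-F(W')\|_1^2\le8\lambda\delta.$$
Hence $\omega_F(\delta)\le\sqrt{32\kappa\delta/\varepsilon}$. In particular, $F$ is continuous.

*The Lipschitz bound.* By the implicit function theorem, $p=F(W_t)$ is smooth for $0<t<1$. Differentiate its stationarity condition and take the inner product with the zero-sum vector $\dot p$. With
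$$Q=\sum_y\frac{(\dot pV)_y^2}{q_y}+a\sum_x\frac{\dot p_x^2}{p_x}+\frac\tau n\sum_x\frac{\dot p_x^2}{p_x^2},$$
the result is
$$Q=\sum_{x,y}\dot p_x\dot V_{xy}\ln\frac{V_{xy}}{q_y}-\sum_y(p\dot V)_y\frac{(\dot pV)_y}{q_y}.$$
Put $M=\max_y|(\dot pV)_y|/q_y$. By (11) and $\|p\dot V\|_1\le\delta$,
$$Q\le\delta\big(4\lambda\|\dot p\|_1+M\big).\tag{15}$$

The second sum in the definition of $Q$ gives $\|\dot p\|_1\le\sqrt{Q/a}$. If $m\le n$, then $q_y\ge\eta/m$, and the first sum gives $M^2\le mQ/\eta$. If $n<m$, then $M\le\max_x|\dot p_x|/p_x$, and the third sum gives $M^2\le nQ/\tau$. In both cases $M\le\sqrt{rQ/\eta}$.

Inserting these bounds in (15), we obtain
$$\|\dot p\|_1\le\sqrt{Q/a}\le\delta\Big(\frac{4\lambda}a+\sqrt{\frac r{a\eta}}\Big)=\big(16\kappa+\sqrt{32r\kappa}\big)\frac\delta\varepsilon .$$
Integration over $t$ proves the Lipschitz bound. The bound $\omega_F\le2$ is trivial.

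*Computability.* Let $\varepsilon$, $W$, and the desired accuracy $\alpha$ be rational. Search in parallel through the rational distributions $p$ of full support for one with
$$\max_x\partial_{p_x}\Phi(p,W)-\min_x\partial_{p_x}\Phi(p,W)<a\alpha.$$
The left-hand side is computable. It is also continuous and vanishes at $F(W)$, so the search terminates. Strong concavity gives
$$a\|p-F(W)\|_1^2\le\langle\nabla_p\Phi(p,W),F(W)-p\rangle\le a\alpha\|p-F(W)\|_1.$$
Thus $p$ is within $\alpha$ of $F(W)$. The explicit bound on $\omega_F$ extends this procedure to all computable channels. ∎

### E. Discussion

**Remark 1.** Every $W_f$ has positive rational entries and a unique optimal input distribution. Indeed, $A$ acts on biases by the invertible matrix $(S-\mathrm{Id})/3$. It acts on the masses of the pairs $(v,\pm1)$ by $(\mathrm{Id}+2P)/3$, where $P_{wv}=|S_{wv}|/2$. The matrix $P^{2J}$ is the projection that averages each layer, so $-1/2$ is not an eigenvalue of $P$. Thus $p\mapsto pW_f$ is injective, and $I(\cdot,W_f)$ is strictly concave.

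**Remark 2.** Theorems 1 and 3 apply to the Blahut–Arimoto algorithm with any channel-dependent initialization and any stopping rule that guarantees rate loss at most $\varepsilon$. Shared randomness does not help. If a random assignment has expected rate loss at most $\varepsilon$ on every channel, its mean is $\varepsilon$-optimal by concavity. The displacement of the mean is at most the expected displacement.

## IV. Approximability of a Near-Optimal Input Distribution

The results of [3] exclude the approximation of an optimal assignment. For a positive rate loss, Theorem 2 makes approximation possible, and its cost can be measured.

> **Question 2:** How precisely must a Turing machine know the channel in order to approximate some $\varepsilon$-optimal assignment within $\alpha$?

**Theorem 4.** *Let $\varepsilon$ and $\alpha$ be rational, with $0<\varepsilon\le c_1/\ln^3r$ and $0<\alpha<1/16$. Then*
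$$\frac{\varepsilon}{144\kappa}\max\Big\{\alpha^2,\frac\alpha{\sqrt r}\Big\}\le\delta^*(\varepsilon,\alpha)\le c_2\,\varepsilon\,(\ln r)^6\max\Big\{\alpha^2,\frac\alpha{\sqrt r}\Big\}.$$

*Proof.* If $\delta$ equals the left-hand side, the assignment of Theorem 2 has $\omega_F(\delta)\le\alpha/2$. A machine that computes $F(\widetilde W)$ within $\alpha/2$ then satisfies Definition 2.

Conversely, let $\delta$ be sufficient, with assignment $F$. Any two channels at distance at most $\delta$ are both within $\delta$ of a rational channel near their midpoint. The machine's answer on that channel shows that $\omega_F(\delta)\le2\alpha<1/8$.

Lemma 2 therefore gives $s:=\delta/\varepsilon<40$, so that $\rho(\delta)\ge c\min\{\sqrt s,\sqrt r\,s\}$. By Theorem 1,
$$\min\{\sqrt s,\sqrt r\,s\}\le c'\alpha\ln^3r .$$
Solving for $s$ in each of the two cases proves the upper bound. ∎

Apart from logarithmic factors, halving the error in the input distribution thus requires a channel description four times as precise, until the error reaches $r^{-1/2}$. Letting $\varepsilon\to0$ shows that no positive precision suffices for an exactly optimal assignment, in agreement with [3].

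**Remark 3.** This cost arises because all answers must approximate a single function of the channel, as in [3]. If only the achieved rate matters, less precision suffices. By (12)–(14), the distribution $F(\widetilde W)$ of Theorem 2 has rate loss at most $\varepsilon+8\lambda D(W,\widetilde W)$ on $W$.

## V. Conclusion

A positive rate loss removes the non-computability found in [3], but a quantitative instability remains. For $n\ge3$, $m\ge2$, and $\varepsilon\le c_1/\ln^3r$, we have determined this instability at every scale, up to logarithmic factors. On fixed alphabets, the example of [3] gives the correct order of the Lipschitz constant. On growing alphabets, butterfly channels force an additional factor of essentially $\sqrt r$.

Two gaps remain. The logarithmic factors in Theorems 1 and 2 do not match. For a fixed rate loss and $n=m$, the optimal Hölder exponent with a polylogarithmic constant is $1/2$, but our bounds place the optimal Lipschitz constant only between $\exp\big(\Omega((\ln n/\ln\ln n)^{1/3})\big)$ and $O(\sqrt n\ln n)$.
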